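# Infinitely deep ReLU networks as reflected diffusions: counting linear regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual networks whose parameters shrink with depth converge to diffusion processes. When a ReLU is applied after the skip connection, as in the original ResNet, the limit is a diffusion reflected in the positive orthant. With affine residual blocks this reflection is the only source of nonlinearity, and we ask how many linear regions it creates. For fixed width $D$, depth $L$ and a $k$-dimensional polytope of inputs, we prove that the number of regions divided by $(\sqrt L\log L)^k$ converges in mean. The limit is the integral over the inputs of the volume of an explicit convex body, built from the boundary local times of the diffusion. It is non-trivial exactly when $k<D$.

## 1 Introduction

Peluchetti and Favaro (2020) showed that identity residual networks (ResNets; He et al., 2016b), with parameters of variance proportional to $1/L$, converge to solutions of stochastic differential equations (SDEs) as the depth $L$ grows. They excluded feedforward networks and the original ResNet of He et al. (2016a), because a layer ending in a fixed nonlinearity cannot approach the identity on all of $\mathbb R^D$.

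The states of a ReLU network, however, lie in the positive orthant, where the ReLU is the identity. The recursion

$$\mathbf x_{l+1}=\operatorname{ReLU}(\mathbf x_l+\Delta W_l\mathbf x_l+\Delta b_l),\qquad 0\le l<L,\tag{1}$$

belongs to both excluded classes. It is an original ResNet with an affine block, and it is a feedforward network initialized near the identity. It is also the projected Euler scheme of a reflected SDE, so it does have a diffusion limit.

This raises the question of how much nonlinearity survives. Without the ReLU, (1) is affine in the input. With it, a given input switches off a vanishing fraction of the neurons. We measure nonlinearity by the number $N_L$ of linear regions.

Hanin and Rolnick (2019a,b) bound the expected number of regions of a random network on $k$-dimensional inputs by a multiple of $(\#\text{neurons})^k$. They give evidence that this order is typical for standard initializations. The sharp asymptotics we know of concern expectations at fixed depth and large width, and count regions only for $k=1$ (Kogan et al., 2025; Özkan and Hirsch, 2026).

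Our main result is a limit theorem for $N_L$ itself, at fixed width and in every input dimension $k\le D$. It shows that: i) for $k<D$ the order of $N_L$ is $(\sqrt L\log L)^k$, roughly the square root of the usual one; ii) the random constant is an explicit functional of the limiting diffusion and its Jacobian; iii) for $k=D$ at least one logarithm is lost.

Section 2 collects three classical tools. Section 3 states the results, Section 4 checks the constant in a solvable approximation, and Section 5 lists what remains open. Proofs and further related work are in Appendices A and B.

*Notation*: $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|A\|_p=(\mathbb E|A|^p)^{1/p}$; $\varphi$ and $\Phi$ are the standard Gaussian density and distribution function; $y^+=\max(y,0)$; $c,C$ are positive constants that may change from line to line; $n_L=\sqrt L\log L$.

## 2 Preliminaries

*Reflection.* For a real path $Y$ with $Y_0\ge0$, the Skorokhod reflection is $x=Y+K$, where $K_t=\max_{s\le t}(-Y_s)^+$. The map $Y\mapsto(x,K)$ is Lipschitz in the uniform norm. In discrete time it is the recursion $x_{l+1}=(x_l+Y_{l+1}-Y_l)^+$.

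*Zonoids.* A seminorm $\rho$ on $\mathbb R^k$ is the width function of the symmetric convex body with support function $\rho/2$. Suppose that $\rho(e)=\int|\langle\nu,e\rangle|\,\vartheta(d\nu)$ for a finite even measure $\vartheta$ on the unit sphere. Then $\rho$ determines $\vartheta$, and the body has volume

$$\frac1{k!}\int|\det(\nu_1,\dots,\nu_k)|\,d\vartheta^{\otimes k}\tag{2}$$

(Schneider, 2014, Sections 3.5 and 5.3). In particular, the body with width function $\sum_a|\langle g_a,e\rangle|$ has volume $\sum_{|S|=k}|\det(g_a)_{a\in S}|$.

*Ladder heights.* For a standard Gaussian random walk $S_n$, let

$$u(y)\,dy=\sum_{n\ge1}\mathbb P(S_1>0,\dots,S_n>0,\ S_n\in dy).$$

By duality, $u$ is the renewal density of the ascending ladder heights. These have mean $1/\sqrt2$ (Feller, 1971, Chapters XII and XVIII) and a bounded, exponentially decaying density. Hence $\Gamma(y):=u(y)-\sqrt2=O(e^{-cy})$ (Stone, 1965; Asmussen, 2003, Section VII.2). Conditioning on the last step gives

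$$\int_0^\infty\varphi(y'-y)\Gamma(y')\,dy'-\Gamma(y)=\sqrt2\,\Phi(-y)-\varphi(y),\qquad y\ge0.\tag{3}$$

Differentiating (3) shows that $\Gamma'$ also decays exponentially.

## 3 Reflected network diffusions

### 3.1 Parameter distribution and input layer

We use the fully i.i.d. parameters of Peluchetti and Favaro (2020), with integration time $1$. Networks of all depths are built from the same Brownian motions.

**Assumption 3.1 (Parameters).** The width is $D\ge2$. We have $W_t=\sigma_wD^{-1/2}B^W_t$ and $b_t=\sigma_bB^b_t$, where $\sigma_w,\sigma_b>0$ and $B^W,B^b$ are independent standard Brownian motions in $\mathbb R^{D\times D}$ and $\mathbb R^D$. In (1), $\Delta W_l$ and $\Delta b_l$ are the increments of $W$ and $b$ over $[l/L,(l+1)/L]$.

**Assumption 3.2 (Input layer).** The input $z$ ranges over a compact convex polytope $P\subset\mathbb R^k$ with non-empty interior, where $1\le k\le D$. The map $\mathbf x_0=W_Iz+b_I$ is deterministic and injective, and sends $P$ into $[0,\infty)^D$.

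### 3.2 Diffusion limit

For an input $z$, let $(x,K)$ solve the reflected SDE

$$dx_t=dW_t\,x_t+db_t+dK_t,\qquad x_0=\mathbf x_0.\tag{4}$$

That is, $x=Y+K$ is the coordinatewise reflection of $Y_t=x_0+\int_0^t(dW_s\,x_s+db_s)$. Let $\gamma_i(t)$ be the last zero of $x_{\cdot,i}$ in $[0,t]$. The $D\times k$ derivative process $J$ is defined, row by row, by

$$G_t=W_I+\int_0^tdW_s\,J_s,\qquad J_{t,i}=G_{t,i}-G_{\gamma_i(t),i},\tag{5}$$

with the last term omitted if there is no such zero. The equations for $Y$ and $G$ are Lipschitz in the uniform norm, so they have unique strong solutions with finite moments.

For the network, let $\mathbf J_l=\partial\mathbf x_l/\partial z$, and let $\mathbf K_l$ be the total amount added by the ReLU up to layer $l$. Put $M=1+\max_l(\|\mathbf x_l\|+\|\mathbf J_l\|)$. The next statement is essentially known (Słomiński, 2001; Lipshutz and Ramanan, 2019). We give a short proof of the form we need.

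**Proposition 3.1.** *All moments of $M$ are bounded uniformly in $L$ and $z\in P$. For each $z$,*

$$\max_l\big(\|\mathbf x_l-x_{l/L}\|+\|\mathbf K_l-K_{l/L}\|\big)\to0$$

*in mean square. Every subsequence has a further subsequence along which the following hold almost surely: $M$ is bounded and, for all but countably many $t$, $\mathbf J_l\to J_t$ whenever $l/L\to t$.*

### 3.3 Number of linear regions

A linear region is a connected component of the set of interior points of $P$ near which $z\mapsto\mathbf x_L$ is affine. Let $N_L$ be their number. For $x,v\in\mathbb R^D$ define $\sigma(x)>0$, $\beta(x,v)$ and $\omega(x,v)\ge0$ by

$$\sigma(x)^2=\sigma_b^2+\frac{\sigma_w^2}D\|x\|^2,\qquad\beta(x,v)=\frac{\sigma_w^2\langle x,v\rangle}{D\sigma(x)^2},\qquad\omega(x,v)^2=\frac{\sigma_w^2\|v\|^2}{D\sigma(x)^2}-\beta(x,v)^2.$$

Since $\sigma_b>0$, $\omega(x,\cdot)$ is a norm. It measures decorrelation: the noises driving (4) at $x$ and $x+\epsilon v$ have correlation $1-\epsilon^2\omega(x,v)^2/2+o(\epsilon^2)$. Let $\mathcal Z(z)\subset\mathbb R^k$ be the random convex body with width function

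$$\rho(z,e)=\frac{\sqrt2}{\pi}\sum_{i=1}^D\int_0^1\frac{\omega(x_t,J_te)}{\sigma(x_t)}\,dK_{t,i}.\tag{6}$$

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, as $L\to\infty$,*

$$\frac{N_L}{(\sqrt L\log L)^k}\longrightarrow\mathcal I:=\int_P\operatorname{vol}_k\mathcal Z(z)\,dz\qquad\text{in mean.}$$

*The same holds for the number of activation regions.*

For $k=1$ the integrand is simply $\rho(z,1)$.

**Corollary 3.1.** *If $k<D$, then $0<\mathbb E\mathcal I<\infty$ and $\mathbb EN_L\sim\mathbb E[\mathcal I]\,L^{k/2}(\log L)^k$. If $k=D$, then $\mathcal I=0$ almost surely and $\mathbb EN_L=O(L^{D/2}(\log L)^{D-1})$.*

### 3.4 Qualitative properties

*Location of the regions:* the density $\operatorname{vol}_k\mathcal Z(z)$ vanishes at inputs whose diffusion stays inside the open orthant. In general it depends only on the state, the Jacobian and the local times at the boundary.

*Local geometry:* the proof shows that, at scale $1/n_L$, the bent boundaries between regions straighten into an arrangement of hyperplanes. The number of them crossing a unit segment in direction $e$ is about $n_L\rho(z,e)$.

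*Full-dimensional inputs:* the first neuron to switch off erases a row of the Jacobian. When $k=D$, all later boundaries are therefore locally parallel to a common line. This explains the second case of Corollary 3.1.

## 4 Sanity check

The following heuristic explains (6) and is not used in the proofs. Take $k=1$ and freeze $\sigma$ and $\omega$.

Suppose a unit is off at some layer and then stays on. Its pre-activation $j$ layers later is a sum of $j$ i.i.d. Gaussian functions of the input. By Rice's formula, this sum has $\omega/\pi$ zeros per unit length, whatever $j$ is. At such a zero, the intermediate sums are all positive with probability $1/j$, by cyclic symmetry. This is how Baxter (1961) counts the edges of the convex hull of a planar random walk.

Summing over $j$, each off neuron accounts for $(\omega/\pi)\log L$ breakpoints per unit length. Each also adds on average $\sigma/\sqrt{2L}$ to $K$, so there are $\sqrt{2L}\,dK/\sigma$ of them. The product agrees with (6).

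In the actual network the error made by freezing exceeds the size of one step once $j\gg\sqrt L$, and this range carries half of the logarithm. The proof therefore takes a different route.

## 5 Discussion

Placing the ReLU after the skip connection is compatible with a diffusion limit. For $k<D$, that limit determines the number of linear regions to first order, including its randomness.

For $k=D$ we have only an upper bound on the order, which we expect to be sharp. We have not treated fluctuations, trained networks or deeper residual blocks. Leaky ReLU activations are a natural next case, since they damp a row of the Jacobian instead of erasing it.

## Appendix A Proofs

After the diffusion limit (A.1), we compute the rate at which neurons switch at a single input (A.2). We then reduce regions to vertices (A.3) and find the expected number of vertices (A.4). A local construction gives a matching lower bound in probability (A.5), and the two are combined in A.6.

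### A.1 Proof of Proposition 3.1

Let $\mathbf Y$ and $\mathbf G$ be the discrete analogues of $Y$ and $G$. Then $\mathbf x$ is the reflection of $\mathbf Y$, and $\mathbf J$ is obtained from $\mathbf G$ as in (5), using the last layer at which each unit is off. The Burkholder–Davis–Gundy and Gronwall inequalities give the moment bounds. With the Lipschitz property of reflection, they also give uniform mean-square convergence of $\mathbf Y$, $\mathbf x$ and $\mathbf K$.

Call $t>0$ regular if, for each $i$, the minimum of $Y_{\cdot,i}$ on $[0,t]$ is non-zero and attained once. Each $Y_{\cdot,i}$ is a Brownian motion with a strictly increasing clock. So, almost surely, only first hitting times of $0$ and right endpoints of excursions above the running minimum fail to be regular. These are countably many.

At a regular $t$, uniform convergence of $\mathbf Y$ forces the sign and location of each minimum to converge. Thus, when $l/L\to t$,

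$$\|\mathbf J_l-J_t\|\le C\max_{m\le l}\|\mathbf G_m-G_{m/L}\|+\epsilon_L(t),\tag{7}$$

where $\epsilon_L(t)\le C\sup_s\|G_s\|$, and $\epsilon_L(t)\to0$ whenever $\mathbf Y$ converges uniformly. Insert (7) in

$$\mathbf G_l-G_{l/L}=\int_0^{l/L}dW_t\,(\mathbf J_{\lfloor tL\rfloor}-J_t).$$

Doob's inequality, dominated convergence and Gronwall's lemma show that $\mathbf G\to G$ uniformly in mean square. Passing to an almost surely convergent subsequence in (7) finishes the proof. ∎

### A.2 The switching rate at one input

Fix $z\in P$. Let $\mathcal F_l$ be the Brownian filtration at time $l/L$, and let $\mathbb E_l$ be the corresponding conditional expectation. Write $\mathcal DA_l=\mathbb E_lA_{l+1}-A_l$. The notation $A=\mathcal O(B)$ means $|A|\le CM^CB$, with $C$ independent of $L$, of the layer and of $z$. Hölder's inequality removes such powers of $M$ from moment estimates.

Neuron $a=(l,i)$, for $0\le l<L$, is the one with output $\mathbf x_{l+1,i}$. Put $\sigma_l=\sigma(\mathbf x_l)$ and

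$$X_a=\sqrt L\,\mathbf x_{l,i},\quad V_a=\sqrt L\,\mathbf J_{l,i}\in\mathbb R^k,\quad H_a=\sqrt L\,(\mathbf x_l+\Delta W_l\mathbf x_l+\Delta b_l)_i,\quad q_a=\frac1{1+X_a}.$$

The neuron is off if $H_a\le0$. Given $\mathcal F_l$, the density of $H_a$ is $p_a(y)=\sigma_l^{-1}\varphi((y-X_a)/\sigma_l)$. Since $\sigma_b\le\sigma_l\le CM$, for every $m$,

$$p_a(y)+|p_a'(y)|=\mathcal O\big(q_a^m(1+|y|)^m\big).\tag{8}$$

**Proposition A.1.** *For each $e\in\mathbb R^k$, $\ n_L^{-1}\sum_ap_a(0)|\langle V_a,e\rangle|\to\rho(z,e)$ in probability.*

For the proof, fix $i$ and a unit vector $e$, and index neurons by $l$ alone. Put $U_l=\langle V_l,e\rangle$ and $r_l=q_lU_l$. Let $\lambda_l=\beta_l+\mathrm i\omega_l\in\mathbb C$, with $\beta$ and $\omega$ evaluated at $(\mathbf x_l,\mathbf J_le)$. Then $X_l,|U_l|\le M\sqrt L$, and

$$H_l=X_l+\sigma_l\xi_l,\qquad X_{l+1}=H_l^+,\qquad U_{l+1}=\big(U_l+\sigma_l(\beta_l\xi_l+\omega_l\zeta_l)\big)\mathbf 1_{H_l>0},$$

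where $\xi_l,\zeta_l$ are independent standard Gaussians given $\mathcal F_l$.

The free step $\delta_l=\sigma_l(\xi_l,\beta_l\xi_l+\omega_l\zeta_l)$ has conditional moments $\mathcal O(1)$. We will repeatedly use that, for all $m\geq 0$ and all $y$ between $X_l$ and $X_{l+1}$,

$$\mathbf 1_{H_l\le0}\le q_l^m(1+\|\delta_l\|)^m,\qquad(1+y)^{-1}\le q_l(1+\|\delta_l\|).\tag{9}$$

We also need a martingale bound. Suppose that $d_l$ is $\mathcal F_{l+1}$-measurable, $m_l\ge0$, and

$$\mathbb E_l|d_l|^p=\mathcal O(1+L^{(p-1)/2}m_l)\quad\text{for every }p\ge2.\tag{10}$$

The Burkholder–Rosenthal inequality bounds the $p$-norm of the maximal compensated sum by $C_p\|\sum\mathbb E_ld_l^2\|_{p/2}^{1/2}+C_p(\sum\mathbb E|d_l|^p)^{1/p}$. Hence

$$\Big\|\max_j\Big|\sum_{l<j}(d_l-\mathbb E_ld_l)\Big|\Big\|_p\le C_p\Big(L+\sqrt L\,\Big\|\sum_lm_l\Big\|_p\Big)^{1/2}.\tag{11}$$

**Lemma A.1 (Occupation).** *For every $p\geq 2$, $\|\sum q_l^2\|_p\le C_p\sqrt L$ and $\|\sum q_l\|_p\le C_pn_L$. The measures $\mu_L=n_L^{-1}\sum\sigma_l^2q_l\,\mathrm{Dirac}_{l/L}$ converge weakly to $dK_{t,i}$, in probability.*

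*Proof.* First take $\psi(y)=y-\log(1+y)$. The function $y\mapsto\psi(y^+)$ is convex and 1-Lipschitz. On $\{\sigma_b\xi_l\ge1\}$ its value at $H_l$ exceeds its tangent at $X_l$ by at least $q_l^2/8$. Thus $\mathcal D\psi(X_l)\ge cq_l^2$. Summing, and applying (11) with $m_l=0$, gives the first bound.

Next take $\psi(y)=(1+y)\log(1+y)-y$ and

$$d_l=\psi(X_{l+1})-\psi(X_l)-\tfrac12\sigma_l\xi_l\log L.$$

Taylor's formula and (9) give $\mathbb E_ld_l=\frac12\sigma_l^2q_l+\mathcal O(q_l^2)$. The derivative of $\psi(y^+)$ is 1-Lipschitz, so

$$|d_l|\le|\log(\sqrt Lq_l)|\,\sigma_l|\xi_l|+\tfrac12\sigma_l^2\xi_l^2.$$

As $|\log y|^p\le C_p(y+1/y)$, condition (10) holds with $m_l=q_l$.

We have $\sum_{l<j}\sigma_l\xi_l=X_j-X_0-\sqrt L\,\mathbf K_{j,i}$ and $\psi(X_l)-\frac12X_l\log L=\mathcal O(\sqrt L)$. Therefore

$$\sum_{l<j}\sigma_l^2q_l=n_L\mathbf K_{j,i}-2\sum_{l<j}(d_l-\mathbb E_ld_l)+\mathcal O\Big(\sqrt L+\sum_lq_l^2\Big).$$

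By (11), $s=\|\sum q_l\|_p$ satisfies $s\le Cn_L+C(L+\sqrt Ls)^{1/2}$, so $s\le Cn_L$. The last two terms in the display then have norm $O(\sqrt{L\log L})=o(n_L)$. Proposition 3.1 completes the proof. ∎

Call a smooth function $f$ admissible if $f'(\pm\infty)=\pm1$ and

$$|f(0)|+(1+|r|)^2|f''(r)|+(1+|r|)^3|f'''(r)|\le C.$$

Put $F(X,U)=(1+X)f(U/(1+X))$ and $F_l=F(X_l,U_l)$. Put also $\Gamma_l=\Gamma(X_l/\sigma_l)|U_l|$ and $\mathcal E_l=q_l^2+q_l^3|U_l|^{1/2}$.

**Lemma A.2 (One step).** *We have $F_l,\Gamma_l=\mathcal O(\sqrt L)$ and*

$$\mathcal DF_l=\tfrac12\sigma_l^2q_lf''(r_l)|r_l-\lambda_l|^2-|U_l|\Phi(-X_l/\sigma_l)+\mathcal O(\mathcal E_l),\tag{12}$$

$$\mathcal D\Gamma_l=|U_l|\big(\sqrt2\,\Phi(-X_l/\sigma_l)-\varphi(X_l/\sigma_l)\big)+\mathcal O(\mathcal E_l).\tag{13}$$

*The increments of $F_l$, $\Gamma_l$ and $q_l|U_l|$ satisfy (10) with $m_l=q_l+q_l^3|U_l|$.*

*Proof.* Write $q=1/(1+X)$ and $r=qU$. Admissibility gives

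$$\|\nabla F\|+q\,\big|F-|U|\big|\le C\log(2+|r|),\qquad\nabla^2F=qf''(r)\begin{pmatrix}r^2&-r\\-r&1\end{pmatrix},\qquad\|\nabla^3F\|\le Cq^2,$$

as well as $|F|\le C(1+X+|U|)$.

On $\{H_l>0\}$, expand $F$ to second order in $\delta_l$. By (9), the remainder contributes $\mathcal O(q_l^2)$, and removing the indicator from the linear and quadratic terms costs $\mathcal O(\mathcal E_l)$. The linear term then has mean zero, and the quadratic term gives the first term of (12). On $\{H_l\le0\}$ the increment is $-|U_l|+O((1+X_l)\log(2+|U_l|))$. Another use of (9) proves (12).

For $y\ge0$ and $\sigma\ge\sigma_b$, the function $\Gamma(y/\sigma)$ and its $\sigma$-derivative are bounded by $C(1+\sigma)^C(1+y)^{-3}$. Also, $\sqrt L(\sigma_{l+1}-\sigma_l)$ has conditional moments $\mathcal O(1)$. Consequently

$$\mathbb E_l\Gamma_{l+1}=|U_l|\,\mathbb E_l[\Gamma(H_l/\sigma_l);H_l>0]+\mathcal O\big(q_l^3(1+|U_l|/\sqrt L)\big),$$

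and (13) follows from (3).

For the last claim, note that on $\{H_l>0\}$ the increment of $F_l$ is at most $C\log(2+|r_l|)\|\delta_l\|+C\|\delta_l\|^2$ in absolute value. That of $q_l|U_l|$ is at most $\|\delta_l\|+q_l^2|U_l|(1+\|\delta_l\|)^2$. On $\{H_l\le0\}$ both are at most $C(1+X_l+|U_l|)$. For $\Gamma_l$, bound the two endpoint values separately. By (9), all three increments have conditional $p$-th moment $\mathcal O(1+q_l|U_l|+q_l^3|U_l|^p)$. Now use $|U_l|\le M\sqrt L$. ∎

**Lemma A.3.** *For every $p\geq 2$, $\|\sum q_l^3|U_l|\|_p\le C_pn_L$ and $\|\sum\mathcal E_l\|_p\le C_p\sqrt{L\log L}$.*

*Proof.* Let $\bar q(y)=1/(1+y)$ for $y>0$, and $\bar q(y)=3$ for $y\le0$. The quantity

$$\tfrac12\big(\bar q(X_l+y)+\bar q(X_l-y)\big)-q_l$$

is at least $y^2q_l^3$ for $0<y<X_l$, and at least $1/2$ for $y\ge X_l$. By the symmetry of $\xi_l$,

$$\mathbb E_l\bar q(H_l)\ge q_l+cq_l^3.\tag{14}$$

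By (9), $\mathbb E_l[q_{l+1}|U_{l+1}|]=|U_l|\mathbb E_l[\bar q(H_l);H_l>0]+\mathcal O(q_l)$. Take $f(r)=\sqrt{1+r^2}$. Then (12), (14) and Young's inequality give

$$\mathcal D(3F_l-q_l|U_l|)\le\mathcal O(q_l+\mathcal E_l)-cq_l^3|U_l|\le\mathcal O(q_l)-\tfrac c2q_l^3|U_l|.$$

Sum over $l$ and use Lemma A.1 and (11). The finite number $s=\|\sum q_l^3|U_l|\|_p$ satisfies $s\le Cn_L+C(\sqrt L\,n_L+\sqrt Ls)^{1/2}$, so $s\le Cn_L$. The second bound follows by Cauchy–Schwarz. ∎

*Proof of Proposition A.1.* Let $\lambda(t)=\beta(x_t,J_te)+\mathrm i\omega(x_t,J_te)$, and fix $\epsilon>0$. On the intervals $[t_j,t_{j+1})$ of a deterministic partition, put

$$\hat\lambda=\hat\beta+\mathrm i\hat\omega=\lambda(t_j)\mathbf 1_{|\lambda(t_j)|\le B}+\mathrm i\epsilon.$$

The process $\lambda$ is càdlàg and $K$ is continuous. So, for a fine partition and a large $B$,

$$\mathbb E\int_0^1|\lambda-\hat\lambda|^2\,dK_{t,i}\le C_0\epsilon^2,\tag{15}$$

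with $C_0$ independent of $\epsilon$.

On each interval take $f(0)=0$ and $f'(r)=\frac2\pi\arctan((r-\hat\beta)/\hat\omega)$. This function is known at time $t_j$, and it is admissible with a constant depending only on $\epsilon$ and $B$. In $\mathcal D(\sqrt2F_l+\Gamma_l)$ the terms containing $\Phi$ cancel.

Sum over each of the finitely many intervals. By Lemmas A.1–A.3 and (11), the endpoint terms, martingales and errors have norm $O(\sqrt{L\log L})$. For each $t$ we obtain

$$\frac1{n_L}\sum_{l<tL}|U_l|\varphi(X_l/\sigma_l)=\frac{\sqrt2}\pi\int_{[0,t)}\hat\omega\,\frac{|r_l-\lambda_l|^2}{|r_l-\hat\lambda|^2}\,d\mu_L+o_{\mathbb P}(1).\tag{16}$$

Since $r_l$ is real, $|r_l-\hat\lambda|\ge\hat\omega\ge\epsilon$. The integrand therefore differs from $\omega_l$ by at most

$$3|\lambda_l-\hat\lambda|+|\lambda_l-\hat\lambda|^2/\epsilon.$$

Take a subsequence as in Proposition 3.1 along which $\mathbf x$ and $\mu_L$ also converge almost surely. Both $\omega_l$ and this error bound are uniformly bounded. They converge as $l/L\to s$ for every $s$ outside a countable set, which is $dK$-null. Their integrals against $\mu_L$ thus converge to the corresponding integrals against $dK_{s,i}$. By (15), the limiting error has mean $O(\epsilon)$.

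As $\epsilon$ is arbitrary, the left side of (16) converges in probability to $\frac{\sqrt2}\pi\int_0^t\omega(x_s,J_se)\,dK_{s,i}$, for every $t$. Finally, $p_l(0)=\varphi(X_l/\sigma_l)/\sigma_l$, and $1/\sigma_l$ converges uniformly to the continuous function $1/\sigma(x_t)$. Integrating this weight and summing over $i$ gives (6). ∎

### A.3 Regions and vertices

For a pattern $\theta\in\{0,1\}^{LD}$, replace the ReLU of each neuron $a$ by multiplication by $\theta_a$. Let $H_a^\theta$ be the resulting affine function of $z$. On the polytope

$$P_\theta=\{z\in P:(2\theta_a-1)H_a^\theta(z)\ge0\text{ for all }a\}$$

we have $H_a=H_a^\theta$. The activation regions, or cells, are the $P_\theta$ with non-empty interior. They cover $P$, and $N_L$ is at most their number. Two genericity properties hold almost surely (compare Hanin and Rolnick, 2019b).

First, if some of the $H^\theta_a$ vanish together at a point of a face of $P$, their gradients along that face are linearly independent. Here $P$ counts as one of its faces. Indeed, the gradients depend only on the weights. Given the weights, the constant terms are an invertible triangular function of the biases, so they have a joint density.

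Second, distinct patterns with an active neuron in every layer have distinct output Jacobians. The two Jacobians are polynomials in the matrices $I+\Delta W_l$. To see that these polynomials differ, choose matrices supported on a path that is active for just one of the patterns and starts at a non-zero row of $W_I$.

A vertex is a point in the relative interior of a $j$-dimensional face of $P$ at which exactly $j$ of the $H_a$ vanish. Every extreme point of a cell is a vertex, and a vertex lies in at most $2^k$ cells. Let $\mathcal V_L$ and $\mathcal V_L^\partial$ count the vertices in the interior and on the boundary of $P$.

Let $w$ be a uniform unit vector of $\mathbb R^k$, independent of the network. Consider an interior vertex with vanishing neurons $a_1,\dots,a_k$. Call it *simple* if:

- every layer has a strictly positive pre-activation there;
- the coordinates of $w$ in the basis $(\nabla H^\theta_{a_j})_j$ are non-zero, with the same signs for all $2^k$ patterns $\theta$ compatible with the vertex.

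A simple vertex minimizes $\langle w,\cdot\rangle$ on exactly one cell, namely the one for which the $2\theta_{a_j}-1$ are these signs. It is the unique minimizer on that cell. Distinct simple vertices therefore give distinct cells, with distinct Jacobians. Conversely, every cell has a minimizing vertex. If $\mathcal S_L$ counts the simple vertices, then

$$\mathcal S_L\le N_L\le\#\{\text{cells}\}\le\mathcal S_L+2^k(\mathcal V_L-\mathcal S_L)+2^k\mathcal V_L^\partial.\tag{17}$$

### A.4 The expected number of vertices

For $a=(l,i)$, let $\tilde V_a=\nabla H_a-H_a\,\sigma_w^2\mathbf J_l^\top\mathbf x_l/(D\sigma_l^2)$. By Gaussian regression, $\tilde V_a$ is independent of $H_a$ given $\mathcal F_l$. Define

$$g_a=\frac{p_a(0)}{\Phi(-X_a/\sigma_l)}\,\mathbf 1_{H_a<0}\,\tilde V_a,$$

and let $\mathcal Z_L(z)$ be the body with width function $\sum_a|\langle g_a,e\rangle|$.

**Lemma A.4.** *For every $L$, $\ \mathbb E\mathcal V_L=\int_P\mathbb E\operatorname{vol}_k\mathcal Z_L(z)\,dz$.*

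*Proof.* Fix a set $S$ of $k$ neurons. Use a superscript $S$ for the network in which their outputs are forced to be zero. By induction over layers, the pre-activations in $S$ are all non-positive at $z$ in one network if and only if they are in the other. In that case the two networks agree at $z$. In particular, $(H_a)_{a\in S}$ and $(H_a^S)_{a\in S}$ have the same zeros.

Write $H_a^S(z)=h_a(z)+\sqrt L\,\Delta b_a$ for $a\in S$, where $\Delta b_a$ is the bias of $a$. The Lipschitz map $h=(h_a)_{a\in S}$ does not involve the biases of $S$. By the area formula, the expected number of zeros is

$$\int_P\mathbb E\Big[|\det\nabla h(z)|\prod_{a\in S}\sigma_b^{-1}\varphi(h_a(z)/\sigma_b)\Big]dz.$$

Fix $z$, and condition on the incoming weights and biases of all neurons outside $S$. This fixes every layer of the modified network. The pairs $(H_a^S,\nabla H_a^S)$, $a\in S$, become independent Gaussian vectors. The integrand is the expectation of the conditional density of $(H^S_a)_{a\in S}$ at $0$, times the conditional mean of the absolute determinant given that value. It therefore equals

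$$\mathbb E\Big[|\det(\tilde V_a^S)_{a\in S}|\prod_{a\in S}p_a^S(0)\Big]=\mathbb E|\det(g_a^S)_{a\in S}|,$$

because $\tilde V_a^S$ and $H_a^S$ are conditionally independent.

The last determinant vanishes unless all pre-activations in $S$ are negative, and then the two networks agree near $z$. So the superscript can be dropped. Summing over $S$ and using Section 2 proves the lemma. ∎

**Lemma A.5.** *We have $\sup_z\mathbb E\operatorname{vol}_k\mathcal Z(z)<\infty$, $\ n_L^{-k}\,\mathbb E\mathcal V_L\to\mathbb E\mathcal I$, and $\mathbb E\mathcal V_L^\partial=O(n_L^{k-1})$.*

*Proof.* In the notation of A.2, $\langle\tilde V_a,e\rangle=U_l-\beta_lX_l+\sigma_l\omega_l\zeta_l$. Using (8) and $\varphi(y)/\Phi(-y)\le C(1+y)$ for $y\geq0$, we get

$$\mathbb E_l|\langle g_a,e\rangle|=p_a(0)|U_l|+\mathcal O(q_l^2),\qquad\mathbb E_l|\langle g_a,e\rangle|^p=\mathcal O\big(q_l^3(1+|U_l|^p)\big).\tag{18}$$

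Apply (11), Lemmas A.1 and A.3, and Proposition A.1. The widths of $n_L^{-1}\mathcal Z_L(z)$ converge in probability to $\rho(z,e)$, and all their moments are bounded uniformly in $L$ and $z$.

For seminorms on $\mathbb R^k$, convergence on a countable dense set implies uniform convergence on the sphere. Hence $n_L^{-1}\mathcal Z_L(z)\to\mathcal Z(z)$ in Hausdorff distance, in probability, and the volumes converge. They are uniformly integrable, being bounded by the product of the $k$ coordinate widths. Lemma A.4 and dominated convergence give the first two claims. Applying the same bound to each proper face of $P$ gives the third. ∎

### A.5 The local arrangement

Fix $z$ in the interior of $P$. Put

$$\Lambda=\log L,\qquad R=\log\Lambda,\qquad\eta=R/n_L,\qquad Q=(-\tfrac12,\tfrac12)^k.$$

We study the cube $z+\eta Q$. Quantities without an argument are evaluated at $z$. Call $a$ *near* if $|H_a|\le2k\eta\|V_a\|$, and let $\mathcal N$ be the set of near neurons. When $V_a\ne0$, put

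$$\nu_a=V_a/\|V_a\|,\qquad s_a=H_a/(\eta\|V_a\|).$$

We have $\eta\|V_a\|\le MR/\Lambda$. By (8) and Lemma A.3,

$$\mathbb E\#\mathcal N\le C\eta n_L=CR.\tag{19}$$

**Lemma A.6 (Distribution of the hyperplanes).** *Let $\Theta_L$ give mass $1/(2R)$ to each of the points $\pm(\nu_a,s_a)$, $a\in\mathcal N$. Then $\Theta_L\to\vartheta\otimes ds$ weakly on $\mathbb S^{k-1}\times[-2k,2k]$, in probability, where $\vartheta$ is the even measure with $\int|\langle\nu,e\rangle|\,\vartheta(d\nu)=\rho(z,e)$.*

*Proof.* Let $\vartheta_L$ give mass $p_a(0)\|V_a\|/(2n_L)$ to each of $\pm\nu_a$, for all $a$ with $V_a\neq0$. By Proposition A.1, $\int|\langle\nu,e\rangle|\,d\vartheta_L\to\rho(z,e)$. Along a subsequence, this holds almost surely for all rational $e$. The total masses are then bounded. By the uniqueness in Section 2, $\vartheta$ exists and $\vartheta_L\to\vartheta$ in probability.

Let $\chi$ be continuous and even. Replacing each term of $\int\chi\,d\Theta_L$ by its expectation given the previous layers yields

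$$\frac1{n_L}\sum_a\|V_a\|\int_{-2k}^{2k}\chi(\nu_a,s)\,p_a(\eta\|V_a\|s)\,ds.$$

By (8) and Lemma A.3, this differs from $\iint\chi\,d\vartheta_L\,ds$ by $O(R/\Lambda)$ in mean. The martingale discarded in the replacement has variance $O(1/R)$, by (19). ∎

**Lemma A.7 (Straightening).** *Let $\theta^0$ be the pattern at $z$. With probability tending to one, the following holds for every pattern $\theta$ equal to $\theta^0$ outside $\mathcal N$, every neuron $a$ and every $u\in\bar Q$:*

$$\big|H_a^\theta(z+\eta u)-H_a-\eta\langle V_a,u\rangle\big|\le\Lambda^{-1/9}|H_a|.\tag{20}$$

*On this event, for large $L$, the pre-activations outside $\mathcal N$ keep a constant strict sign on the cube.*

*Proof.* Put $j_0=\lceil\Lambda^{1/8}\rceil$. The window of $(l,i)$ consists of the neurons $(l',i')$ with $l<l'\le l+j_0$. We claim that, with probability tending to one:

1. $M\le R$, $\#\mathcal N\le R^2$, and $\|\Delta W_l\|+\|\Delta b_l\|\le C\sqrt{\Lambda/L}$ for all $l$.
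2. $|H_a|\ge\eta\Lambda^{3/4}$ for all $a$.
3. $|H_a|\ge\Lambda^{-1/2}$ for all $a$ in the window of a near neuron.
4. For each near $(l,i)$ with $l+j_0<L$, unit $i$ is off somewhere in the window. Moreover, the Jacobians from the end of the window to all later layers have norm at most $R$.

Item 1 follows from Proposition 3.1, (19) and Gaussian tails. By (8) and Lemma A.1, item 2 fails with probability $O(\eta\Lambda^{3/4}\sqrt L)=O(R\Lambda^{-1/4})$.

For items 3 and 4, condition on $\mathcal F_{l+1}$, which determines whether $(l,i)$ is near. By (19), it suffices to exclude events of conditional probability $o(1/R)$. Item 3 fails with probability $O(j_0\Lambda^{-1/2})$, as the densities $p_a$ are bounded. The Jacobian bound fails with probability $O(R^{-2})$: the squared norm of a Jacobian after $m$ layers, divided by $(1+\sigma_w^2/L)^m$, is a supermartingale.

Next, outside an event of probability $O(j_0^{-1/2})$, a partial sum of the next $j_0$ innovations $\xi$ of unit $i$ is below $-1$. Under item 1, the unit starts the window at $H_{(l,i)}^+\le2kR^2/\Lambda=o(1)$, and freezing $\sigma$ over the window causes an error $o(1)$. So the unit must switch off. This proves the claim.

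Assume now that items 1–4 hold. Let $T_{aa'}$ be the derivative, at $z$, of $H_a$ with respect to the rescaled output $H_{a'}^+$ of a neuron in an earlier layer. Changing the pattern amounts to injecting signals into the affine network $\theta^0$, so

$$H_a^\theta=H_a^{\theta^0}+\sum_{a'\in\mathcal N\text{ earlier}}T_{aa'}(\theta_{a'}-\theta^0_{a'})H_{a'}^\theta.\tag{21}$$

If $a$ is in the window of $a'=(l,i)$, item 1 gives $|T_{aa'}|\le2$. Across the whole window, the Jacobian differs from the product of the diagonal activation masks by at most $Cj_0\sqrt{\Lambda/L}$. By item 4, that product annihilates the $i$-th basis vector. Thus $|T_{aa'}|\le CR\Lambda^{5/8}/\sqrt L$ for $a$ beyond the window. We also have $\|\nabla H_a-V_a\|\le CR\sqrt\Lambda$.

We prove (20) by induction over layers. For an earlier near neuron, (20) gives

$$|H^\theta_{a'}(z+\eta u)|\le5k\eta\|V_{a'}\|\le5k\eta R\sqrt L=5kR^2/\Lambda.$$

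By (21), the left side of (20) is then at most

$$CR^4\big(\eta\Lambda^{5/8}+\Lambda^{-1}\mathbf 1_{\{a\text{ is in the window of a near neuron}\}}\big).$$

By items 2 and 3 this is at most $CR^4\Lambda^{-1/8}|H_a|$, which closes the induction for large $L$.

If $a\notin\mathcal N$, then $\eta|\langle V_a,u\rangle|<|H_a|/2$, so (20) fixes the sign of $H^\theta_a$ on the cube. A second induction over layers shows that the true pattern at every point of the cube agrees with $\theta^0$ outside $\mathcal N$. ∎

**Lemma A.8.** *Let $\mathcal S_L(z)$ count the simple vertices in $z+\eta Q$. Then*

$$\big(\operatorname{vol}_k\mathcal Z(z)-R^{-k}\mathcal S_L(z)\big)^+\to0\quad\text{in probability.}$$

*Proof.* The quadratic covariation of $Y$ is $\sigma(x_t)^2I\,dt$. Hence $x$ is a time change of $D\ge2$ independent reflected Brownian motions. Since $z$ is interior and $W_I\neq0$, Assumption 3.2 gives $x_0\ne0$, so $x$ never reaches the origin. With probability tending to one, therefore, $\min_l\|\mathbf x_l\|\ge1/R$. Each layer then has a positive pre-activation that is not near, and by Lemma A.7 it stays positive on the cube.

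Condition on $w$. Let $\mathcal G$ be the open set of tuples $(\nu_j,s_j)_{j\le k}$ satisfying three conditions: the $\nu_j$ form a basis, $w$ has non-zero coordinates in this basis, and the equations $s_j+\langle\nu_j,u\rangle=0$ have their solution in $Q$. For a given basis, the offsets satisfying the last condition have volume $|\det(\nu_1,\dots,\nu_k)|$. By (2) and Fubini's theorem, almost surely,

$$(\vartheta\otimes ds)^{\otimes k}(\mathcal G)=k!\operatorname{vol}_k\mathcal Z(z).$$

Consider near neurons $a_1,\dots,a_k$ whose tuple lies in a fixed compact subset of $\mathcal G$. By Lemma A.7, the continuous map

$$u\mapsto\big(H_{a_j}(z+\eta u)/(\eta\|V_{a_j}\|)\big)_{j\le k}$$

is within $O(\Lambda^{-1/9})$ of $(s_{a_j}+\langle\nu_{a_j},u\rangle)_{j\le k}$ on $\bar Q$. For large $L$ it has a zero in $Q$, by Brouwer's theorem. This zero is a vertex.

For each pattern compatible with that vertex, (20) compares two affine functions on the whole cube. It follows that $\nabla H^\theta_{a_j}/\|V_{a_j}\|=\nu_{a_j}+O(\Lambda^{-1/9})$. So the vertex is simple. By genericity, different sets of neurons give different vertices.

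Hence, for each continuous $0\le\chi\le1$ with compact support in $\mathcal G$, with probability tending to one,

$$k!\,R^{-k}\mathcal S_L(z)\ge\int\chi\,d\Theta_L^{\otimes k}.$$

Apply Lemma A.6 and let $\chi\uparrow\mathbf 1_{\mathcal G}$. ∎

### A.6 Proofs of the main results

*Proof of Theorem 3.1.* A given vertex lies in $z+\eta Q$ for a set of $z$ of volume $\eta^k$. Hence $n_L^{-k}\mathcal S_L\ge\int_PR^{-k}\mathcal S_L(z)\,dz$. Lemma A.8 and dominated convergence give

$$\mathbb E(\mathcal I-n_L^{-k}\mathcal S_L)^+\to0.$$

On the other hand, $\mathcal S_L\le\mathcal V_L$, and $n_L^{-k}\mathbb E\mathcal V_L\to\mathbb E\mathcal I$ by Lemma A.5. From $|y|=y+2(-y)^+$ it follows that both $n_L^{-k}\mathcal S_L$ and $n_L^{-k}\mathcal V_L$ converge to $\mathcal I$ in mean. The theorem follows from (17) and the bound on $\mathbb E\mathcal V_L^\partial$. ∎

*Proof of Corollary 3.1.* Let $k<D$, let $z$ be interior, and let $\tau$ be the first time $x$ is on the boundary of the orthant. The process $J$ is right-continuous, and $K$ increases immediately after $\tau$. So if $\tau<1$ and $J_\tau$ is injective, then $\rho(z,\cdot)$ is a norm and $\operatorname{vol}_k\mathcal Z(z)>0$. We show that this has positive probability.

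If $x_0$ has zero coordinates, the corresponding rows of $W_I$ vanish, because $z$ is interior. Then $\tau=0$ and $J_0=W_I$ is injective.

Otherwise, choose $i$ such that the $i$-th basis vector is not in the range of $W_I$. Let $dA_t=dW_tA_t$ with $A_0=I$. Up to time $\tau$,

$$G_t=A_tW_I,\qquad x_t=A_t\Big(x_0+\int_0^tA_s^{-1}db_s\Big).$$

By the support theorem, $A$ stays arbitrarily close to $I$ with positive probability. Given $W$, the Gaussian process $\int A^{-1}db$ has full support. So, with positive probability, $\tau<1$, only coordinate $i$ vanishes at $\tau$, and $J_\tau$ is close to $W_I$ with row $i$ erased. That matrix is injective. Thus $\mathbb E\mathcal I>0$.

Now let $k=D$, and let $l^*$ be the first $l$ for which some neuron $(l,i)$ is off. If there is none, put $l^*=L-1$; all $g_a$ are then zero. Otherwise $\mathbf J_{l^*+1}$ is a square matrix with a zero row, and all later $g_a$ are orthogonal to a non-zero vector in its kernel. All earlier $g_a$ vanish. Every non-zero determinant therefore involves a neuron $(l^*,i)$, so

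$$\operatorname{vol}_D\mathcal Z_L(z)\le\Big(\sum_i\|g_{(l^*,i)}\|\Big)\Big(\sum_a\|g_a\|\Big)^{D-1}.$$

By (18), $\mathbb E\|g_{(l^*,i)}\|^2\le CL\,\|\sum_{l\le l^*}q_{(l,i)}^3\|_2$. By (14) and $0\le\bar q\le3$, every tail of the last sum has conditional expectation at most $3/c$. Its second moment is thus at most $2(3/c)^2$.

Cauchy–Schwarz and the moment bounds in the proof of Lemma A.5 now give $\mathbb E\operatorname{vol}_D\mathcal Z_L(z)\le C\sqrt L\,n_L^{D-1}$. Lemma A.4 and (17) give the stated bound on $\mathbb EN_L$, and Theorem 3.1 then forces $\mathcal I=0$. ∎

## Appendix B Related work

Diffusion limits of identity ResNets were developed further by Marion et al. (2022) and Hayou (2023). Zhang and Schaeffer (2020) recognized the ReLU after the skip connection as an obstacle. They work in the deterministic scaling, where it leads to a differential inclusion.

Convergence of projected Euler schemes is classical (Słomiński, 2001). Derivative processes like (5) appear in Deuschel and Zambotti (2005). Lipshutz and Ramanan (2019, Theorems 3.3 and 3.6) prove convergence of the scheme and of its derivative in polyhedral domains. These results do not control the number of pieces of the scheme as a function of its initial condition.

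For fixed width, the maximal number of regions can grow exponentially with depth (Montúfar et al., 2014). The average-case bound of Hanin and Rolnick (2019b, Theorem 5) has a constant depending on the maximum of the bias density, which here grows like $\sqrt L$. Even with that dependence ignored, it is of order $L^k$. Our integration over the biases in Lemma A.4 follows their method.

Kogan et al. (2025) study the expected number of breakpoints of wide networks with scalar input. Özkan and Hirsch (2026) use conditional Kac–Rice formulas at fixed depth and large width. In higher input dimension they obtain the expected measure of the boundaries. They note that their results give neither the number of regions nor concentration.

The link between vertex densities and volumes of zonoids comes from the theory of Poisson hyperplane processes (Schneider and Weil, 2008). Mathis and Stecconi (2024) develop it for zero sets of random fields. Lemma A.4 is an exact counterpart for the dependent neurons of a deep network. It rests on the fact that a neuron at its threshold and a neuron that is off have the same output.
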